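\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{booktabs,amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\Ln}{\mathrm{L}^{\natural}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kb}{\overline{\mathcal{K}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Near-Optimal Online $\Ln$-Convex Minimization on Every Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In online $\Ln$-convex minimization, a player repeatedly picks an integer
vector subject to bounds on its coordinates and on their differences. The
optimal regret is known for boxes, but on other domains the known guarantee
can be too large by a factor polynomial in the dimension $d$. We give one
polynomial-time algorithm whose regret is optimal up to a polylogarithmic
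factor in $d$, on every bounded $\Ln$-convex domain and for every horizon $T$.
For $L$-Lipschitz losses and full information, the rate is
$L\max_{m\le\min\{d,T\}}c_m\sqrt{mT}$, where $c_m$ is the side of the largest
cube in a projection of the domain onto $m$ coordinates. The proof has two
main parts. The first is a recursive construction of low-crossing matchings
for arbitrary asymmetric difference constraints. The second is a reduction
from $\Ln$-convex losses to linear losses that works even when the convex
extensions have large subgradients.
\end{abstract}

\section{Introduction}
Many repeated decisions are integer vectors whose coordinates are tied to one
another. A retailer keeps a premium item more expensive than a basic one,
limits price gaps between nearby stores, and lowers prices freely but raises
them slowly. A call center divides a fixed workforce among shifts. Such rules
are difference constraints $z_i-z_j\le\gamma_{ij}$, and the sets they define
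are the $\Ln$-convex sets of discrete convex analysis~\cite{murota}.

Yokoyama, Ito, Matsuoka, Kimura, and Yokoo~\cite{yokoyama} introduced online
minimization of $\Ln$-convex functions on these sets, extending online
submodular minimization~\cite{hazankale}. For full information they stated the
regret bound $O(LN\sqrt{dT})$, where $N$ is the width of the domain, and proved
a matching lower bound for the box $[N]^d$.

This bound does not depend on the difference constraints, although they can
remove most of the player's freedom. We ask what the optimal regret is on a
\emph{given} domain, and whether an efficient algorithm attains it. We answer
both questions up to a polylogarithmic factor in $d$.

\subsection{Contributions}
Table~\ref{tab:notation} collects the notation. Our results concern the full
information setting.

\begin{table}[htb]
\caption{Notation}\label{tab:notation}
\centering
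\begin{tabular}{ll}
\toprule
Parameter & Meaning\\
\midrule
$\K\subseteq\mathbb Z^d$, $\Kb$ & Bounded $\Ln$-convex domain and its convex hull\\
$N$ & $\ell_\infty$-diameter of $\K$\\
$T$, $L$ & Number of rounds, $\ell_\infty$-Lipschitz constant of the losses on $\K$\\
$c_m$ & Side of the largest cube in a projection of $\Kb$ onto $m$ coordinates\\
$W$ & $\max\{c_m\sqrt m : 1\le m\le\min\{d,T\}\}$\\
$\Lambda$ & $10\lceil\log_2 d\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item Our main result is a randomized algorithm that runs in time polynomial in
$d$, $T$, and $\log N$ and, on every domain, satisfies
\[
\E[R_T]=O\bigl(LW\sqrt T\,\log^{11}d\bigr)
\qquad\text{(Theorem~\ref{thm:main}).}
\]
\item On every domain, every algorithm has worst-case expected regret at least
$\frac14LW\sqrt T$ (Theorem~\ref{thm:lower}). The ratio of the two bounds is
independent of $T$, $N$, and the constraints.
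\item For $N=1$, that is, for submodular losses on a distributive lattice, one
component of the algorithm is already optimal up to a constant factor
(Corollary~\ref{cor:lattice} and Theorem~\ref{thm:lower}).
\item The subgradient estimate used in~\cite{yokoyama} can fail on domains other
than boxes (Remark~\ref{rem:chain}). A variant of our algorithm attains
$O(LN\sqrt{dT})$ on all domains.
\end{itemize}
Table~\ref{tab:rates} lists some resulting rates. The last three rows are
derived in Section~\ref{sec:app}.

\begin{table}[htb]
\caption{Regret for $L=1$ and $T\ge d$, up to polylogarithmic factors in $d$}
\label{tab:rates}
\centering
\begin{tabular}{lcc}
\toprule
Domain & \ Bound in~\cite{yokoyama}\ & \ Upper and lower bound here\\
\midrule
Arbitrary & $N\sqrt{dT}$ & $W\sqrt T$\\
Box & $N\sqrt{dT}$ & $N\sqrt{dT}$\\
$N$ operators, $d$ shifts & $N\sqrt{dT}$ & $N\sqrt T$\\
Slowly rising prices, $N\le d$ & $N\sqrt{dT}$ & $\sqrt{NdT}$\\
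Bounded gaps on a planar grid & $d\sqrt T$ & $\sqrt{dT}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
The closest works are~\cite{yokoyama} and~\cite{hazankale}, whose lower bounds
are for boxes. Continuous exponential weights~\cite{narayanan} apply to every
convex domain, but their standard guarantee also contains $\sqrt d$. Recent
refinements use other parameters: Li et al.~\cite{li} count changes of the
active polyhedral region, and Sakaue~\cite{sakaue} gives domain-dependent
small-loss bounds under a Euclidean Lipschitz condition.

The numbers $c_m$ invert the fat-shattering dimension~\cite{alon} of $\Kb$,
viewed as a class of functions on $[d]$. For linear losses with bounded
$\ell_1$-norm and unlimited computation, the rate $W\sqrt T$ follows, up to
logarithms, from~\cite{alon} and the theory of sequential
complexities~\cite{rst}. What is new here is polynomial running time and the
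treatment of all $\Ln$-convex losses. Near-optimal regularizers exist in great
generality~\cite{sst}, but the construction of Gatmiry, Schneider, and
Jegelka~\cite{gsj} takes time exponential in $d$ and assumes central symmetry.
Efficient offline optimization does not by itself yield efficient
learning~\cite{hazankoren}. Exponential weights on $\K$ would require sampling
ideals of a poset, and approximately counting these is
\#BIS-equivalent~\cite{dyer}. Efficient methods are known for particular
classes, such as H\"older functions~\cite{gaillard} and monotone functions on a
line~\cite{kotlowski}.

We borrow several ideas. Trees built from matchings that every comparator
crosses rarely come from Chazelle and Welzl~\cite{chazelle}, and repeated
contraction for asymmetric distances from Frieze, Galbiati, and
Maffioli~\cite{frieze}. Our linear learner is a form of
chaining~\cite{gaillard} with multiplicative updates~\cite{kivinen}. Shifting
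exponential noise is the argument of Kalai and Vempala~\cite{kalai}, and it has
also been used for private minimum cuts~\cite{dalir}. The lower bounds follow
the random-sign arguments of~\cite{bendavid,hazankale}.

\section{Preliminaries and Problem Statement}
A set $\K\subseteq\mathbb Z^d$ is \emph{$\Ln$-convex} if it contains
$\lceil (z+z')/2\rceil$ and $\lfloor (z+z')/2\rfloor$ whenever it contains $z$
and $z'$. A function $f:\K\to\mathbb R$ is \emph{$\Ln$-convex} if its values at
these two points always sum to at most $f(z)+f(z')$. Such functions are
submodular, include the affine functions, and are closed under
addition~\cite{murota}. We assume $d,T\ge2$. We also assume that $\K$ is bounded
and full-dimensional; a coordinate that is constant, or differs from another by
a constant, can be deleted. We write $t_+=\max\{t,0\}$.

\subsection{Online $\Ln$-Convex Minimization}
The player knows $T$, $L$, and the inequalities defining $\K$. An adversary
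fixes $\Ln$-convex functions $f_1,\dots,f_T$ in advance, with
$|f_t(z)-f_t(z')|\le L\|z-z'\|_\infty$ on $\K$. In round $t$ the player chooses
$z_t\in\K$ and may afterwards evaluate $f_t$ anywhere on $\K$. The regret is
\[
R_T=\sum_{t=1}^Tf_t(z_t)-\min_{u\in\K}\sum_{t=1}^Tf_t(u).
\]
Running time counts arithmetic operations, draws of uniform or exponential
variables, and loss evaluations, whose values are rationals of polynomial
length. An $\Ln$-convex function can be minimized in time polynomial in $d$ and
$\log N$~\cite[Chap.~10]{murota}. A submodular function on the ideals of a
poset can be minimized in time polynomial in the size of the
poset~\cite{schrijver}.

We use two standard guarantees for $J$ rounds of adaptively chosen linear
gains~\cite{cbl,zinkevich}. Projected gradient ascent has average regret at most
$DG/\sqrt J$, where $D$ is the Euclidean diameter and $G$ bounds the Euclidean
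norms of the gradients. Exponential weights on $n$ experts with gains in
$[-G,G]$ has average regret $O(G\sqrt{\log n/J})$.

\subsection{Slacks and Cubes}
Put $x_0=0$ for every vector $x$. For $i,j\in\{0,\dots,d\}$ let
$\gamma_{ij}=\max_{z\in\K}(z_i-z_j)$, which is computable by shortest paths, and
define the \emph{slack}
\[
s_{ij}(x)=\gamma_{ij}-x_i+x_j .
\]
Then $\Kb=\{x: s_{ij}(x)\ge0\text{ for all }i,j\}$ and
$\K=\Kb\cap\mathbb Z^d$~\cite{murota}. On $\Kb$ we have $0\le s_{ij}\le2N$ and
$s_{ik}\le s_{ij}+s_{jk}$.

\begin{definition}
For $m\in[d]$, let $c_m$ be the largest $c$ such that, for some
$I\subseteq[d]$ with $|I|=m$, the projection of $\Kb$ onto $I$ contains a
translate of $[0,c]^I$. Let $W=\max_{m\le\min\{d,T\}}c_m\sqrt m$.
\end{definition}
Note that $N=c_1\le W\le N\sqrt d$. Our algorithm never computes $c_m$ or $W$.

\begin{lemma}\label{lem:cube}
Let $x\in\Kb$ and $\varepsilon\ge2c_a$. Every $S\subseteq[d]$ with $|S|=a+1$
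contains distinct $i,j$ with $s_{ij}(x)\le\varepsilon$.
\end{lemma}
\begin{proof}
Otherwise all these slacks are at least $2c$ for some $c>c_a$. Suppose
$s_{i0}(x)<c$ for some $i\in S$, and put $I=S\setminus\{i\}$. The triangle
inequality gives $s_{0j}(x)>c$ for $j\in I$. We can therefore lower the
coordinates in $I$ by arbitrary amounts in $[0,c]$ without violating a
constraint within $I\cup\{0\}$. If there is no such $i$, take any $I\subset S$
of size $a$ and raise its coordinates instead. Each resulting partial vector $y$
extends to a point of $\Kb$ by $y_k=\min_{j\in I\cup\{0\}}(y_j+\gamma_{kj})$.
Hence $c_a\ge c$, a contradiction.\qed
\end{proof}

\subsection{Affine Minorants of the Convex Extension}
For $x\in\Kb$ and $\tau$ uniform in $[0,1)$, the point
$\lfloor x+\tau\mathbf 1\rfloor$ lies in $\K$. If $f$ is $\Ln$-convex, then
$\hat f(x)=\E_\tau f(\lfloor x+\tau\mathbf 1\rfloor)$ is convex and extends
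$f$~\cite{fujishige,murota}. The polytope $\Kb$ is triangulated by simplices
whose successive vertices differ by coordinate unit vectors, and $\hat f$ is
affine on each. A simplex containing $x$ can be found efficiently
(cf.~\cite{yokoyama}). For $L$-Lipschitz $f$, it gives an affine function $p$
with
\begin{equation}\label{eq:p}
p\le\hat f\text{ on }\Kb,\qquad p(x)=\hat f(x),\qquad\|\nabla p\|_\infty\le L.
\end{equation}

\begin{remark}\label{rem:chain}
The analysis in~\cite{yokoyama} uses $\|\nabla p\|_1=O(L)$. This holds on boxes
but not in general. On $\K=\{z\in\{0,1\}^d:z_1\ge\dots\ge z_d\}$, the linear
function $f(z)=\sum_i(-1)^{i+1}z_i$ takes only the values $0$ and $1$. Thus
$L=1$, while its gradient has $\ell_1$-norm $d$.
\end{remark}

A minorant of small slope does exist if we accept an additive error of $L$.

\begin{lemma}\label{lem:sandwich}
Let $f$ be $\Ln$-convex and $L$-Lipschitz, and let $p\le\hat f$ be affine. In
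polynomial time we can find an affine function $\ell$ with
$\|\nabla\ell\|_1\le L$ and $p-L\le\ell\le f$ on $\K$.
\end{lemma}
\begin{proof}
Rounding $x$ and $y$ with the same $\tau$ shows
$p(x)\le\hat f(x)\le\hat f(y)+L\|x-y\|_\infty+L$. By the minimax theorem,
\begin{multline*}
\max_{\|g\|_1\le L}\ \min_{x,y\in\Kb}\bigl[\hat f(y)-p(x)+\ip{g}{x-y}\bigr]\\
=\min_{x,y\in\Kb}\bigl[\hat f(y)-p(x)+L\|x-y\|_\infty\bigr]\ge-L .
\end{multline*}
For a maximizer $g$, take $\ell(x)=\ip gx+\min_y(\hat f(y)-\ip gy)$. The
requirements on $\ell$ form a linear program in $d+1$ variables whose separation
problem reduces to $\Ln$-convex minimization. The ellipsoid method solves
it~\cite{gls}.\qed
\end{proof}

\section{Upper Bound on Regret}
Section~\ref{sec:match} pairs up coordinates so that every feasible point has
small slack on most pairs. Section~\ref{sec:linear} uses these pairs to learn
linear losses. Replacing each loss by the minorant of Lemma~\ref{lem:sandwich}
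would cost $L$ per round, and Sections~\ref{sec:ftpl} and~\ref{sec:main} remove
this cost.

\subsection{Matchings with Small Slack}\label{sec:match}
By Lemma~\ref{lem:cube}, the digraph of nearly tight constraints has no large
independent set. If it were transitive, Dilworth's theorem would cover it by few
chains. It is not transitive, because slack accumulates along paths. We control
this accumulation by a recursion whose error grows only additively with its
depth.

Matchings, components, and the independence number $\alpha(G)$ of a digraph $G$
ignore orientation. For an arc $e=(i,j)$ and a vector $v$ on the vertices, put
$\nabla_ev=v_j-v_i$. For arc weights $\mu\ge0$, put
$\|v\|_\mu=\sum_e\mu_e|\nabla_ev|$. The \emph{$\mu$-degree} of a vertex is the
total weight of its incoming and outgoing arcs.

We use the approximate max-flow min-cut theorem for vertex
capacities~\cite{leighton,feige} in the following form. Given a graph on
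$k\ge2$ vertices and $\phi\in(0,1)$, one can find in polynomial time either
\begin{itemize}
\item a partition $(A,S,B)$ of the vertices with no edge between $A$ and $B$,
$1\le|A|\le|B|$, and $|S|\le\phi|A|$, or
\item a flow sending $1/k$ between each ordered pair of vertices, with total flow
$O(\phi^{-1}\log k)$ through each vertex.
\end{itemize}

\begin{lemma}\label{lem:poincare}
There is $\rho=O(\Lambda^3)$ with the following property. From any digraph with
at most $n\le d$ vertices we can efficiently delete at most $n/\Lambda$ vertices
and find weights $\nu$ on the remaining arcs, with all degrees at most $1$, such
that $\|v-\bar v\|_1\le\rho\|v\|_\nu$ for every $v$ on the remaining vertices.
Here $\bar v_i$ is the mean of $v$ over the remaining component of $i$.
\end{lemma}
\begin{proof}
Apply the theorem with $\phi=\Lambda^{-2}$. In the first case delete $S$, charge
$\phi$ to each vertex of $A$, and recurse on $A$ and $B$. A vertex is charged at
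most $\log_2n\le\Lambda$ times, which bounds the deletions. Each final component
$C$ with at least two vertices has a flow. By the triangle inequality along its
paths,
\[
\sum_{i\in C}|v_i-\bar v_i|\le\frac1{|C|}\sum_{i,j\in C}|v_i-v_j|
\le\sum_{e\text{ in }C}\mathrm{load}(e)\,|\nabla_ev|.
\]
The loads have degrees at most some $\rho=O(\Lambda^3)$. Let
$\nu=\mathrm{load}/\rho$.\qed
\end{proof}

Fix $n\le d$. Call $\mu$ \emph{light} if its total weight is at most $n$ and all
its degrees are at most $\Lambda$. Light weights form a convex set. Call $v$
\emph{admissible} for $G$ if $\nabla_ev\ge-1$ on every arc of $G$. Put
$\Delta=4\rho\Lambda^3=O(\Lambda^6)$.

\begin{lemma}\label{lem:core}
Let $G$ be a digraph with $n_G\le n$ vertices, and let $r\ge0$ be an integer
with $(\Lambda+1)^r\le n$. In time polynomial in $d$ we can compute light
weights $\mu$ on $G$ and an explicit distribution $\lambda$ on matchings of $G$
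such that every admissible $v$ satisfies
\begin{equation}\label{eq:core}
\E_{\M\sim\lambda}\sum_{e\in\M}\bigl(|\nabla_ev|-2r\Delta\bigr)_+
\le\Bigl(\frac{\Lambda+1}{\Lambda^2}\Bigr)^{r}\|v\|_\mu .
\end{equation}
Every matching in the support of $\lambda$ has at least
$\frac12\bigl(n_G-5rn/\Lambda-(\Lambda+1)^r\alpha(G)\bigr)$ arcs.
\end{lemma}
\begin{proof}
For $r=0$, take a maximal matching and let $\mu$ be its indicator. The unmatched
vertices are independent, which gives the size bound. Now let $r\ge1$, so that
$n>\Lambda$. Let $G'$ and $\nu$ be the digraph and the weights produced by
Lemma~\ref{lem:poincare}. The weights $\nu$ are light.

\smallskip\noindent\emph{Step 1: a subgraph for each test vector.}
Let $\psi$ be any vector on the vertices of $G'$, and put
$k=\lceil n/\Lambda\rceil\le2n/\Lambda$. Starting from $G'$, repeatedly pick an
arc with the largest $|\nabla_e\psi|$ and delete its endpoints, until $k$ arcs
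are picked or none remains. Let $\pi_\psi$ give weight $n/k$ to each picked arc.
Let $q$ be the largest $|\nabla_e\psi|$ on a remaining arc, or $0$ if there is
none. Then $\pi_\psi$ is light and $\|\psi\|_{\pi_\psi}\ge nq$.

Let $G_\psi$ consist of the remaining vertices and those remaining arcs with
$|\nabla_e\psi|\le q/\Lambda$. It has at least $n_G-5n/\Lambda$ vertices. We
claim that
\[
\alpha(G_\psi)\le(\Lambda+1)\alpha(G).
\]
If $q=0$, then $G_\psi$ is an induced subgraph of $G$. Otherwise color vertex
$i$ by $\lfloor\Lambda\psi_i/q\rfloor$ modulo $\Lambda+1$. If two remaining
vertices are adjacent in $G$, their floors differ by at most $\Lambda$. If they
also share a color, their floors are equal, so they are adjacent in $G_\psi$.
Each color class of an independent set of $G_\psi$ is therefore independent in
$G$, and the claim follows.

Apply the lemma recursively to $G_\psi$ with $r-1$ and the same $n$, obtaining
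$\lambda_\psi$ and $\mu_\psi$. Its matchings have the required size. Since
$\mu_\psi$ is light and supported on $G_\psi$,
\begin{equation}\label{eq:response}
\|\psi\|_{\mu_\psi}\le nq/\Lambda\le\|\psi\|_{\pi_\psi}/\Lambda .
\end{equation}

\smallskip\noindent\emph{Step 2: mixing polylogarithmically many test vectors.}
Define a vector $b_\psi$ by requiring, for all $w$,
\[
\ip{b_\psi}{w}=\sum_e\mu_{\psi,e}\nabla_ew
-\frac1\Lambda\sum_e\pi_{\psi,e}\sgn(\nabla_e\psi)\nabla_ew .
\]
Lightness gives $\|b_\psi\|_\infty\le\Lambda+1$, and~\eqref{eq:response} gives
$\ip{b_\psi}\psi\le0$. Run exponential weights on the signed coordinate unit
vectors. When its current mixture is $\psi$, give it the gain vector $b_\psi$.
Its own gain is never positive. So after $J=\Lambda^{O(1)}$ rounds, the average
gain vector has $\ell_\infty$-norm at most $\zeta=1/(2\rho\Lambda^2)$. Let
$\lambda,\bar\mu,\bar\pi$ be the averages of $\lambda_\psi,\mu_\psi,\pi_\psi$
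over these rounds. Then for all $w$,
\begin{equation}\label{eq:balance}
\sum_e\bar\mu_e\nabla_ew\le\frac1\Lambda\|w\|_{\bar\pi}+\zeta\|w\|_1 .
\end{equation}
We output $\lambda$ and the light weights
$\mu=(\Lambda\bar\pi+\nu)/(\Lambda+1)$.

\smallskip\noindent\emph{Step 3: verification.}
Let $v$ be admissible. On $G'$ put $u=v-\bar v$ and
$w_i=\sgn(u_i)(|u_i|-\Delta)_+$. The map $u_i\mapsto w_i$ is nondecreasing and
$1$-Lipschitz, and it moves each value by at most $\Delta$. Also
$\nabla_eu=\nabla_ev$ on $G'$. Thus $w$ is admissible for $G'$, and
$|\nabla_ew|\le|\nabla_ev|\le|\nabla_ew|+2\Delta$ on its arcs. By the induction
hypothesis applied to $w$, the left side of~\eqref{eq:core} is at most
$((\Lambda+1)/\Lambda^2)^{r-1}\|w\|_{\bar\mu}$.

For an arc $e=(i,j)$ of $G'$, the negative part of $\nabla_ew$ is at most $1$,
and it vanishes unless $|u_i|>\Delta$ or $|u_j|>\Delta$. Hence
$|\nabla_ew|\le\nabla_ew+2(|u_i|+|u_j|)/\Delta$. Sum this with weights
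$\bar\mu$, and use~\eqref{eq:balance} and $\|w\|_1\le\|u\|_1\le\rho\|v\|_\nu$:
\[
\|w\|_{\bar\mu}
\le\frac{\|v\|_{\bar\pi}}\Lambda
+\Bigl(\zeta+\frac{2\Lambda}\Delta\Bigr)\rho\|v\|_\nu
=\frac{\|v\|_{\bar\pi}}\Lambda+\frac{\|v\|_\nu}{\Lambda^2}
=\frac{\Lambda+1}{\Lambda^2}\|v\|_\mu .
\]
This proves~\eqref{eq:core}. The recursion makes
$O(J^r)=\Lambda^{O(r)}=n^{O(1)}$ calls, each with polynomial work.\qed
\end{proof}

For a set $\M$ of ordered pairs, let $\mathrm{top}_m(\M,x)$ be the largest value
of $\sum_{e\in\M'}s_e(x)$ over $\M'\subseteq\M$ with $|\M'|\le m$.

\begin{lemma}\label{lem:matching}
Let $U\subseteq[d]$ with $n=|U|\ge2$, and let $1\le m\le\min\{d,T\}$. In
polynomial time we can sample a matching $\M$ of at least $n/8$ ordered pairs in
$U$ such that $\E[\mathrm{top}_m(\M,x)]=O(\Lambda^7W\sqrt m)$ for every fixed
$x\in\Kb$.
\end{lemma}
\begin{proof}
If $n<4$, take any one pair; its slack is at most $2N\le2W$. Otherwise let
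$a=\min\{m,\lfloor n/4\rfloor\}$, and let $r$ be the largest integer with
$a(\Lambda+1)^r\le n/4$. Then $0\le r\le\Lambda/10$, and
\[
\theta:=\Bigl(\frac{\Lambda+1}{\Lambda^2}\Bigr)^r
=\frac{(1+1/\Lambda)^{2r}}{(\Lambda+1)^r}=O(\Lambda a/n).
\]

Given $\varepsilon\ge N/\sqrt a$, run projected gradient ascent on $\Kb$ for
$J=\Lambda^2d$ rounds, as follows. At the iterate $x^l$, let $G^l$ be the digraph
on $U$ whose arcs are the pairs $e$ of distinct vertices with
$s_e(x^l)\le\varepsilon$. Obtain $\lambda^l,\mu^l$ from Lemma~\ref{lem:core},
and use the affine gain $x\mapsto\sum_e\mu^l_es_e(x)$. This gain is at most
$n\varepsilon$ at $x^l$, and its gradient has norm at most $\Lambda\sqrt n$. The
diameter of $\Kb$ is at most $N\sqrt d$, so the average regret is at most
$N\sqrt n\le n\varepsilon$. Therefore
\begin{equation}\label{eq:avg}
\frac1J\sum_{l=1}^J\sum_e\mu^l_es_e(x)\le2n\varepsilon\qquad(x\in\Kb).
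\end{equation}

Call the run successful if all matchings in the supports of the $\lambda^l$ have
at least $n/8$ arcs. If $\varepsilon\ge2c_a$, then $\alpha(G^l)\le a$ by
Lemma~\ref{lem:cube}, and the run succeeds because $\frac12(n-n/2-n/4)=n/8$.
Start at $\varepsilon=N/\sqrt a$ and double $\varepsilon$ until a run succeeds.
At that point $\varepsilon\le4W/\sqrt a$. Sample $\M$ from the average of the
$\lambda^l$ of this run.

Fix $x\in\Kb$ and put $v=(x-x^l)/\varepsilon$. On arcs of $G^l$,
\[
\varepsilon\nabla_ev=s_e(x)-s_e(x^l)\in[s_e(x)-\varepsilon,\ s_e(x)].
\]
So $v$ is admissible and $\varepsilon|\nabla_ev|\le s_e(x)+\varepsilon$.
Averaging~\eqref{eq:core} over $l$ and using~\eqref{eq:avg} gives
\[
\E\sum_{e\in\M}\bigl(s_e(x)-(2r\Delta+1)\varepsilon\bigr)_+
\le3\theta n\varepsilon=O(\Lambda a\varepsilon).
\]
The sum defining $\mathrm{top}_m$ has at most $\min\{m,n/2\}\le4a$ terms. Its
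expectation is thus at most
$4a(2r\Delta+1)\varepsilon+O(\Lambda a\varepsilon)=O(\Lambda^7W\sqrt a)$.\qed
\end{proof}

\subsection{Linear Losses}\label{sec:linear}
A \emph{linear learner} outputs $y_t\in\mathbb R^d$, possibly outside $\Kb$, and
then receives $g_t$ with $\|g_t\|_1\le1$. The vector $g_t$ may depend on
everything that has happened so far. Our learner expresses each coordinate
through slacks along a short walk and learns each slack separately.

\paragraph{Trees.}
An \emph{$m$-tree} is built from $d$ leaves labeled $1,\dots,d$. While there are
at least two roots, apply Lemma~\ref{lem:matching} with parameter $m$ to the set
of their labels. For each matched pair $e=(i,j)$, create a common parent of the
two roots, with label $i$, and store $e$ there. Each matching removes at least an
eighth of the roots, so at most $\Lambda$ matchings are used. A leaf has at most
one ancestor from each matching. Consequently, for \emph{any} set of at most $m$
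leaves, the arcs stored at their ancestors have total slack at $x$ at most
\begin{equation}\label{eq:tree}
\Sigma(x):=\sum_{\M}\mathrm{top}_m(\M,x),\qquad\text{where}\quad
\E[\Sigma(x)]=O(\Lambda^8W\sqrt m).
\end{equation}

Let $m_0=\min\{d,T\}$ and $m_k=\lceil m_{k-1}/2\rceil$, and let
$\bar k\le\Lambda$ be the first index with $m_{\bar k}=1$. For
$k=1,\dots,\bar k$, build an $m_{k-1}$-tree $\mathcal T_k$. Give each of its inner
nodes the budget
\[
B_k=\lfloor T/m_k\rfloor+1\le4T/m_{k-1}.
\]
An inner node is \emph{full} once it has been charged $B_k$ times. Leaves are
never full. Arcs stored at different nodes are treated as different arcs.

\paragraph{Routes.}
The current \emph{route} of coordinate $i$ starts with $i_0=i$. For
$k=1,\dots,\bar k$, its \emph{stop} in $\mathcal T_k$ is the highest non-full node
on the path from leaf $i_{k-1}$ to the root, and $i_k$ is the label of the stop.
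Climb from the leaf to the stop, and traverse the stored arc whenever the label
changes. After the last tree, traverse the arc $(i_{\bar k},0)$. This is always
the same arc, since $B_{\bar k}>T$. The route is a walk from $i$ to $0$, so
\begin{equation}\label{eq:route}
x_i=\sum_{e\in\mathrm{route}(i)}\sigma_e(\gamma_e-s_e(x)),
\end{equation}
where $\sigma_e=1$ for forward arcs and $\sigma_e=-1$ for backward arcs. Put
$n_e=\Lambda B_k$ for the arcs of $\mathcal T_k$, put $n_e=T$ for the final arc,
and let $\beta_e=1/(2\sqrt{n_e})$.

\begin{algorithm}[htb]
\caption{Linear learner}\label{alg:linear}
\begin{algorithmic}[1]
\State Build the trees, and set $\hat s_e=N/d$ for every arc.
\For{$t=1,\dots,T$}
\State Output $y_{t,i}=\sum_{e\in\mathrm{route}(i)}\sigma_e(\gamma_e-\hat s_e)$
for all $i\in[d]$, and receive $g_t$.
\State Draw $i$ with probability $|g_{t,i}|$. With the remaining probability, end
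the round.
\State For $e\in\mathrm{route}(i)$, set $\chi_e=\sigma_e\sgn(g_{t,i})$ and
$\hat s_e\gets\min\{2N,\ \hat s_e(1+\beta_e\chi_e)\}$.
\State Charge each stop of $\mathrm{route}(i)$ once.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:linear}
For every fixed $u\in\Kb$, Algorithm~\ref{alg:linear} satisfies
$\|y_t-u\|_\infty\le4\Lambda^2N$ and
$\E\sum_t\ip{g_t}{y_t-u}=O(\Lambda^{11}W\sqrt T)$.
\end{lemma}
\begin{proof}
A route has at most $\Lambda^2+1$ arcs, and $|\hat s_e-s_e(u)|\le2N$. This gives
the first claim. By~\eqref{eq:route}, $\ip{g_t}{y_t-u}$ is the conditional
expectation of $\sum_e\chi_e(s_e(u)-\hat s_e)$, where the sum is over the drawn
route.

We first count uses by drawn routes. An arc of $\mathcal T_k$ is used only when
the stop is its node or an ancestor of that node, so it is used at most $n_e$
times. A stop is the root or a child of a full node. When a node becomes full,
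one of its children has the same label, so at most one new label becomes
available. At most $\lfloor T/B_k\rfloor\le m_k-1$ nodes become full. Hence $i_k$
takes at most $m_k$ values over the whole game, and this also holds for $k=0$.
The used arcs of $\mathcal T_k$ therefore lie above at most $m_{k-1}$ leaves.
Their total slack at $u$ is at most the quantity $\Sigma_k(u)$ given
by~\eqref{eq:tree} for this tree.

Now fix an arc, drop its subscript, and put $s=s_e(u)\in[0,2N]$. Let
$D(\hat s)=s\ln(s/\hat s)-s+\hat s\ge0$. Since $\ln(1+t)\ge t-t^2$ for
$|t|\le1/2$,
\[
D(\hat s(1+\beta\chi))-D(\hat s)\le-\beta\chi(s-\hat s)+\beta^2s .
\]
Truncation at $2N\ge s$ does not increase $D$, and $D(N/d)\le s\ln(2d)+N/d$. The
total contribution of the arc is thus at most
\[
D(N/d)/\beta+\beta n_es=O\bigl(\sqrt{n_e}\,(\Lambda s+N/d)\bigr).
\]
A tree has $d-1$ arcs, so the expected contribution of $\mathcal T_k$ is at most
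\[
O\Bigl(\sqrt{\Lambda T/m_{k-1}}\,\bigl(\Lambda\,\E[\Sigma_k(u)]+N\bigr)\Bigr)
=O(\Lambda^{9.5}W\sqrt T).
\]
Sum over the at most $\Lambda$ trees and add $O(\Lambda N\sqrt T)$ for the final
arc.\qed
\end{proof}

\subsection{A Perturbed Leader on the Lattice}\label{sec:ftpl}
Let $P$ be the set of integer pairs $(i,k)$ with $i\in[d]$ and
$-\gamma_{0i}<k\le\gamma_{i0}$. Order it by $(j,k')\preceq(i,k)$ if
$k-k'\ge\gamma_{ij}$. We identify $z\in\K$ with the ideal
$\{(i,k)\in P:k\le z_i\}$. This is the Birkhoff isomorphism from $\K$ onto the
lattice of ideals of $P$.

Let $\omega$ be the largest size of an antichain of $P$. Removing subsets of such
an antichain from the ideal it generates produces an $\omega$-dimensional unit
cube in $\K$. Moreover, an ideal is determined by its maximal elements, and
$|P|\le dN$. Therefore
\begin{equation}\label{eq:width}
2^\omega\le|\K|\le(dN+1)^\omega,\qquad W^2\ge\min\{\omega,T\}.
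\end{equation}

For an ideal $S$, let $\partial^-S$ be its maximal elements and let
$\partial^+S$ be the minimal elements of $P\setminus S$. For
$\xi=(\xi^-,\xi^+)\in\mathbb R_+^P\times\mathbb R_+^P$, define
\[
Z_\xi(S)=\sum_{a\in\partial^-S}\xi^-_a+\sum_{a\in\partial^+S}\xi^+_a .
\]
The function $-Z_\xi$ is submodular. Indeed,
$\1[a\in\partial^-S]=\1[a\in S]-\1[\exists b\in S:b\succ a]$ is a modular function
minus a submodular one, and $\partial^+$ is order-dual.

Let the entries of $\xi$ be independent exponential variables of mean $1$. For
$\eta>0$ and $F:\K\to\mathbb R$, let $z(F)$ be the almost surely unique minimizer
of $F-Z_\xi/\eta$, and put
\[
\Phi(F)=\E_\xi\min_\K(F-Z_\xi/\eta),\qquad H=\E_\xi\max_\K Z_\xi .
\]
The functional $\Phi$ is concave, $\Phi(F)\le\min F$, and $\Phi(0)=-H/\eta$.

\begin{lemma}\label{lem:ftpl}
We have $H\le6\ln|\K|$. For every $F$ and every submodular $r\ge0$,
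\begin{equation}\label{eq:stable}
\Phi(F+r)-\Phi(F)\ge\E_\xi\min\{r(z(F)),L\}-\kappa,
\end{equation}
where $\kappa=\eta L^2$.
\end{lemma}
\begin{proof}
Each $Z_\xi(S)$ is a sum of at most $2\omega$ independent exponentials. By
Jensen's inequality and~\eqref{eq:width},
$e^{H/2}\le|\K|\,2^{2\omega}\le|\K|^3$.

Fix an ideal $S$. For $A\subseteq\partial^-S$, let $\varphi(A)$ be the minimum of
$r(S')$ over ideals with $\partial^-S\setminus A\subseteq S'\subseteq S$. This
function is nonnegative and nonincreasing, and $\varphi(\emptyset)=r(S)$. It is
submodular, because the intersection and the union of minimizers for $A$ and
$A'$ are feasible for $A\cup A'$ and $A\cap A'$, respectively. Add the elements
of $\partial^-S$ in any order, and let $\delta^-_a\ge0$ be the decrease of
$\varphi$ when $a$ is added. Then $\|\delta^-\|_1\le r(S)$, and submodularity
gives $\varphi(A)\ge r(S)-\delta^-(A)$, where
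$\delta^-(A)=\sum_{a\in A}\delta_a^-$. So for every ideal $U$,
\[
r(U\cap S)\ge r(S)-\delta^-(\partial^-S\setminus U).
\]
Dually, there is $\delta^+\ge0$ on $\partial^+S$ with $\|\delta^+\|_1\le r(S)$
and $r(U\cup S)\ge r(S)-\delta^+(\partial^+S\cap U)$. Extend
$\delta=(\delta^-,\delta^+)$ by zero. By submodularity of $r$,
\[
r(S)-r(U)\le\delta^-(\partial^-S\setminus U)+\delta^+(\partial^+S\cap U)
\le Z_\delta(S)-Z_\delta(U).
\]
Thus $S$ minimizes $r-Z_\delta$. Whenever $S$ minimizes $F-Z_\xi/\eta$, it
therefore also minimizes $F+r-Z_{\xi+\eta\delta}/\eta$. The translation by
$\eta\delta$ does not depend on $\xi$, and it multiplies the density by
$e^{-\eta\|\delta\|_1}$. Hence
\begin{equation}\label{eq:shift}
\Pr[z(F+r)=S]\ge e^{-2\eta r(S)}\Pr[z(F)=S].
\end{equation}

For fixed $\xi$, the function $t\mapsto\min(F+tr-Z_\xi/\eta)$ is piecewise linear
with derivative $r(z(F+tr))$. Applying~\eqref{eq:shift} to $tr$ gives
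\[
\Phi(F+r)-\Phi(F)=\int_0^1\E_\xi\, r(z(F+tr))\,dt
\ge\E_\xi\frac{1-e^{-2\eta r(z(F))}}{2\eta}.
\]
The function $(1-e^{-2\eta s})/(2\eta)$ is increasing and at least $s-\eta s^2$
for $s\ge0$. It is therefore at least $\min\{s,L\}-\eta L^2$.\qed
\end{proof}

\paragraph{Choice of the parameter.}
If $N^2\ge T$ or $\omega\ge T$, we use no perturbation: $z(F)$ is a minimizer of
$F$, and $\Phi(F)=\min F$. Then~\eqref{eq:stable} holds trivially with
$\kappa=L$. We need to compute $\omega$ only when $N^2<T$, in which case
$|P|\le d\sqrt T$ and bipartite matching finds it.

Otherwise, let $\hat H$ be $1$ plus the average of $8|P|$ independent copies of
$\max Z_\xi$, and set $\eta=\sqrt{\hat H/T}/L$. In both cases, $z(F)$ can be
sampled in time polynomial in $d$, $T$, and $\log N$ when $F$ is $\Ln$-convex.
Put $\Gamma=T\kappa-\Phi(0)$.

\begin{lemma}\label{lem:gamma}
$\E[\Gamma]=O\bigl(L\sqrt T\min\{W\sqrt{\log d},\,N\sqrt d\}\bigr)$. If $N=1$,
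then $\E[\Gamma]=O(L\sqrt{T\ln|\K|})$.
\end{lemma}
\begin{proof}
Without perturbation, $\Gamma=LT$ and $T\le W^2\le dN^2$ by~\eqref{eq:width}. If
also $N=1$, then $T\le\omega\le\log_2|\K|$.

With perturbation, $\Gamma=L\sqrt T(\hat H^{1/2}+H\hat H^{-1/2})$. The function
$\max Z_\xi$ is $1$-Lipschitz in each of its $2|P|$ variables, so its variance
is at most $2|P|$ by the Efron--Stein inequality. Chebyshev's inequality gives
$\Pr[\hat H<H/2]\le\min\{1,H^{-2}\}$, and thus
$\E[H\hat H^{-1/2}]\le\sqrt{2H}+1$. Also $\E[\hat H^{1/2}]\le\sqrt{1+H}$. Hence
$\E[\Gamma]=O(L\sqrt{T\ln|\K|})$. We always have $\ln|\K|\le d\ln(N+1)\le dN$,
which is at most $W^2$ if $N\ge d$. If $N<d$, then~\eqref{eq:width} and
$\omega<T$ give $\ln|\K|\le W^2\ln(d^2+1)$.\qed
\end{proof}

\begin{corollary}\label{cor:lattice}
If $N=1$, playing $z_t=z(f_1+\dots+f_{t-1})$ gives
$\E[R_T]=O(L\sqrt{T\ln|\K|})$, with one submodular minimization per round.
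\end{corollary}
\begin{proof}
Sum~\eqref{eq:stable} over the rounds, with $r_t=f_t-\min f_t\in[0,L]$ and
$F=r_1+\dots+r_{t-1}$. This gives $\E[R_T]\le\E[\Gamma]$.\qed
\end{proof}

\subsection{$\Ln$-Convex Losses}\label{sec:main}
We split each loss into the affine minorant of Lemma~\ref{lem:sandwich}, which
goes to the linear learner, and a nonnegative remainder, which goes to the
perturbed leader. The two learners may propose distant points. To reconcile
them, we transfer a linear function $h_t$ from one to the other. It is chosen
before play, so the perturbed leader can take it into account. We identify a
vector $h$ with the function $\ip h\cdot$.

\begin{algorithm}[htb]
\caption{Online $\Ln$-convex minimization on an arbitrary domain}\label{alg:main}
\begin{algorithmic}[1]
\Require A linear learner.
\State Choose the parameter as in Section~\ref{sec:ftpl}. Set $F_0=0$ and
$Q=16\Lambda^4d^2T$.
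\For{$t=1,\dots,T$}
\State Obtain $y_t$ from the linear learner.
\State Start a new run of projected gradient ascent on $\{h:\|h\|_1\le L\}$.
\For{$q=1,\dots,Q$}
\State At its iterate $h^q$, draw $z^q=z(F_{t-1}+h^q)$ with fresh noise.
\State Give it the gain vector $z^q-y_t$.
\EndFor
\State Set $h_t=\frac1Q\sum_qh^q$ and $x_t=\frac1Q\sum_qz^q$.
\State Play $z_t=\lfloor x_t+\tau\mathbf 1\rfloor$ with $\tau$ uniform in
$[0,1)$, and receive $f_t$.
\State Find $p_t$ satisfying~\eqref{eq:p} at $x_t$, and then $\ell_t$ by
Lemma~\ref{lem:sandwich}.
\State Set $F_t=F_{t-1}+f_t-\ell_t+h_t$.
\State Send $g_t=(\nabla\ell_t-h_t)/(2L)$ to the linear learner.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reduction}
Suppose that $\|y_t-u\|_\infty\le4\Lambda^2N$ and
$\E\sum_t\ip{g_t}{y_t-u}\le\mathcal R$ for every fixed $u\in\K$. Then
Algorithm~\ref{alg:main} satisfies
\[
\E[R_T]\le2L\mathcal R+\E[\Gamma]+4LN\sqrt T .
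\]
\end{lemma}
\begin{proof}
Fix a round, and write $F=F_{t-1}$ and $r=f_t-\ell_t$. The function $r$ is
nonnegative and submodular, and $p_t-\ell_t\le\min\{r,L\}$ on $\K$. Let
$\bar z^q=\E_\xi[z(F+h^q)]$, which is the conditional mean of $z^q$ given the
past. Inequality~\eqref{eq:stable} holds for all $F$ and $r$, so we may apply it
to their realized values. Since $p_t-\ell_t$ is affine,
\[
\Phi(F+h^q+r)-\Phi(F+h^q)\ge(p_t-\ell_t)(\bar z^q)-\kappa .
\]
Evaluating the minimum in $\Phi(F)$ at $z(F+h^q)$ gives
$\Phi(F+h^q)-\Phi(F)\ge\ip{h^q}{\bar z^q}$. Add these inequalities, average over
$q$, and use the concavity of $\Phi$. With $\bar x=\frac1Q\sum_q\bar z^q$, we get
\begin{equation}\label{eq:step}
\Phi(F_t)-\Phi(F_{t-1})\ge(p_t-\ell_t)(\bar x)
+\frac1Q\sum_q\ip{h^q}{\bar z^q}-\kappa .
\end{equation}

The vectors $z^q-\bar z^q$ are martingale differences with coordinates bounded by
$N$. Thus $\E\|x_t-\bar x\|_1\le dN/\sqrt Q\le N/\sqrt T$. As
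$\|\nabla(p_t-\ell_t)\|_\infty\le2L$ and $p_t(x_t)=\hat f_t(x_t)$,
\[
\E[(p_t-\ell_t)(\bar x)]\ge\E[\hat f_t(x_t)-\ell_t(x_t)]-2LN/\sqrt T .
\]
Next, $\E\ip{h^q}{\bar z^q}=\E\ip{h^q}{z^q}$. The inner gradient ascent has
average regret at most $2L\cdot4\Lambda^2N\sqrt{d/Q}\le2LN/\sqrt T$. Comparing it
with $\nabla\ell_t$ gives
\[
\frac1Q\sum_q\ip{h^q}{z^q}\ge\ip{h_t}{y_t}+\ell_t(x_t)-\ell_t(y_t)-2LN/\sqrt T .
\]
Substitute both estimates into~\eqref{eq:step}, and use
$\E[\hat f_t(x_t)]=\E[f_t(z_t)]$:
\[
\E[\Phi(F_t)-\Phi(F_{t-1})]
\ge\E[f_t(z_t)-(\ell_t-h_t)(y_t)-\kappa]-4LN/\sqrt T .
\]
Let $u$ minimize $\sum_tf_t$. Summing over $t$ and using
$\Phi(F_T)\le F_T(u)=\sum_t[f_t(u)-(\ell_t-h_t)(u)]$ yields
\[
\E[R_T]\le\E\sum_t\ip{\nabla\ell_t-h_t}{y_t-u}+\E[\Gamma]+4LN\sqrt T .
\]
Finally, $\nabla\ell_t-h_t=2Lg_t$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
On every bounded $\Ln$-convex domain, Algorithm~\ref{alg:main} with
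Algorithm~\ref{alg:linear} as its linear learner runs in time polynomial in $d$,
$T$, and $\log N$, and satisfies
\[
\E[R_T]=O\bigl(LW\sqrt T\log^{11}d\bigr).
\]
With projected gradient descent on $\Kb$ as its linear learner, it satisfies
$\E[R_T]=O(LN\sqrt{dT})$.
\end{theorem}
\begin{proof}
We have $\|g_t\|_1\le1$. Apply Lemmas~\ref{lem:gamma} and~\ref{lem:reduction},
with $\mathcal R=O(\Lambda^{11}W\sqrt T)$ from Lemma~\ref{lem:linear} in the
first case and $\mathcal R=N\sqrt{dT}$ in the second. Every $F_{t-1}+h^q$ is
$\Ln$-convex and can be evaluated with fewer than $T$ loss evaluations, so each
$z^q$ can be drawn in polynomial time. The projections are convex quadratic
programs, and the other steps are polynomial by Lemmas~\ref{lem:sandwich}
and~\ref{lem:matching}.\qed
\end{proof}

\section{Lower Bound on Regret}
The following bound applies to each domain separately and places no limit on
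computation.

\begin{theorem}\label{thm:lower}
For every domain $\K$ and every randomized algorithm, there are linear
$L$-Lipschitz losses with $\E[R_T]\ge\frac14LW\sqrt T$. If $N=1$, there are also
such losses with $\E[R_T]\ge\frac14L\min\{T,\sqrt{T\log_6|\K|}\}$.
\end{theorem}
\begin{proof}
Let $m\le\min\{d,T\}$, and choose $m$ coordinates whose projection contains
$y+[0,c_m]^m$. Give each chosen coordinate $i$ a block of
$k=\lfloor T/m\rfloor\ge T/(2m)$ rounds. In this block use $f_t(z)=L\sigma_tz_i$
with independent uniform signs $\sigma_t$, and let $X_i$ be the sum of the signs.
Use zero losses in the remaining rounds.

The player's expected loss is zero. By Khintchine's inequality,
$\E[(-X_i)_+]=\frac12\E|X_i|\ge\frac12\sqrt{k/2}\ge\frac14\sqrt{T/m}$. Some
$x\in\Kb$ has $x_i=y_i+c_m\1[X_i<0]$ for all chosen $i$, and a linear function
has the same minimum on $\K$ as on $\Kb$. The expected regret is therefore at
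least $\frac14Lc_m\sqrt{mT}$. Some fixed sequence of signs attains this bound,
and maximizing over $m$ proves the first claim.

For $N=1$, the elements of $P$ are the coordinates. Linial and
Saks~\cite{linial} proved that every nonempty finite poset has an element that
lies in a fraction between $\delta_0$ and $1-\delta_0$ of its ideals, where
$\delta_0=(3-\log_25)/4>1/6$. Use such an element $i$ for the first block. Then
keep only the points whose coordinate $z_i$ is optimal for that block. These
correspond to the ideals of the subposet of undetermined elements, and they make
up more than a sixth of the previous points. We can thus continue for
$m=\min\{T,\lceil\log_6|\K|\rceil\}$ blocks. The choices depend only on the
signs, and a surviving point is optimal in every block. The same calculation
gives regret at least $\frac14L\sqrt{mT}$.\qed
\end{proof}

\section{Applications}\label{sec:app}
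By Theorems~\ref{thm:main} and~\ref{thm:lower}, finding the optimal rate for a
domain reduces to estimating the numbers $c_m$. Below, $\tilde\Theta$ hides
polylogarithmic factors in $d$, and the rates refer to the class of all
$L$-Lipschitz $\Ln$-convex losses on the domain.

\subsection{Shift Scheduling with a Fixed Workforce}
Consider the call center model discussed in~\cite{yokoyama}, with at most $N$
operators in total and $d$ shifts. Let $z_i$ count the operators in the first $i$
shifts. Multimodular staffing costs become $\Ln$-convex on
\[
\K=\{z\in\mathbb Z^d:0\le z_1\le\dots\le z_d\le N\},
\]
and we measure $L$ in these coordinates. The sides of a cube in a projection of
$\Kb$ are subintervals of $[0,N]$ with disjoint interiors. Hence $c_m=N/m$ and
$W=N$. The optimal regret is $\tilde\Theta(LN\sqrt T)$, so the number of shifts
enters only through logarithms.

\subsection{Pricing under Difference Constraints}
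Suppose a schedule of $d$ prices in $\{0,\dots,N\}$ may fall freely but must obey
$z_{i+1}\le z_i+1$, and let $N\le d\le T$. Summing the constraints between
consecutive coordinates of a cube gives $mc_m\le N+d$. Together with $c_m\le N$,
this gives $W\le\sqrt{2Nd}$. Conversely, $\lfloor d/N\rfloor$ coordinates spaced
$N$ apart do not constrain one another. The optimal regret is thus
$\tilde\Theta(L\sqrt{NdT})$.

Next, place $d=n^k$ stores on the grid $[n]^k$ for a fixed $k$. Prices lie in
$\{0,\dots,n\}$ and differ by at most $1$ between neighbors. Among any $m\ge2$
stores, two are at distance $O(nm^{-1/k})$, and a subgrid attains this spacing.
Hence $c_m=\Theta(nm^{-1/k})$. The optimal regret is $\tilde\Theta(Ln\sqrt T)$ for
$k\le2$. For $k\ge3$ it is $\tilde\Theta(LnT^{1-1/k})$ when $T\le d$, and
$\tilde\Theta(L\sqrt{dT})$ when $T\ge d$.

\section{Conclusions}
Up to a polylogarithmic factor in the dimension, the minimax regret of online
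$\Ln$-convex minimization on any bounded domain is determined by the cubes in its
coordinate projections, and it is attainable in polynomial time. The exponent of
the logarithm and the degree of the running time are both large, so the result is
an asymptotic one. It remains open whether a constant ratio is efficiently
attainable for all $N$, as it is for $N=1$. We have not treated bandit feedback.

\end{document}
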